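\documentclass[10pt,letterpaper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cond}{Condition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{On Ergodicity and Generalized Bellman Equations in\\
Temporal-Difference Learning: Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
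We consider the off-policy temporal-difference (TD) scheme of Yu, Mahmood and
Sutton, in which the $\lambda$-parameters depend on the eligibility traces.
Their main results are that the state-trace process is ergodic from every
initial condition, and that its stationary TD equation is a projected
generalized Bellman equation. We give short proofs of both, under the original
conditions and from textbook facts only. For ergodicity, we write the integral
of a test function against any invariant probability measure as a limit in
which that measure does not appear. This proves uniqueness, and one application
of the martingale law of large numbers then gives existence and almost sure
convergence together. For the Bellman equation, we multiply a one-step
recursion by the trace and cancel two terms by stationarity. No ergodic theorem
for Markov chains, strong Markov property or double-ended stationary process is
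needed.
\end{abstract}

\tableofcontents

\section{Introduction}

We consider policy evaluation by off-policy temporal-difference (TD) learning
with linear function approximation. The eligibility traces of such algorithms
contain products of importance sampling ratios and can become very large.
\citet{YMS18} proposed to keep them bounded by letting $\lambda$ depend on the
previous trace. The trace recursion then becomes nonlinear, and the algorithm
is driven by a Markov chain on an uncountable space, the \emph{state-trace
process}. Their main theorem says that this chain has a unique invariant
probability measure, to which its occupation measures converge almost surely
from every initial condition. A companion theorem identifies the generalized
Bellman equation that the least-squares algorithm LSTD solves, in projected
form, in the limit. Our purpose is to simplify the proofs of these theorems.

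The original ergodicity proof builds on that of \citet{Yu12} for constant
$\lambda$, and it is the one on which the later analysis of gradient-based
algorithms relies \citep{Yu17}. It obtains an invariant measure from an
existence theorem for weak Feller chains \citep[Theorem 12.1.2]{MT09}, and
convergence from almost every initial condition from an ergodic theorem of
\citet[Prop.~4.1]{Meyn89}. It extends the convergence to all initial traces by
a supermartingale argument, and to all initial states by the strong Markov
property. Uniqueness comes last. \citet[Remark 2.1]{YMS18} observed that it
would suffice to prove uniqueness first, but did not see an easy way to do so.

We show that uniqueness takes only a few lines. If $\zeta$ is invariant and $Q$
is the transition kernel, then $f$ and $Q^t f$ have the same $\zeta$-integral.
For large $t$, the function $Q^t f$ hardly depends on the trace, so this
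integral is determined by the marginal of $\zeta$ on the remaining, finitely
many, states. That marginal is the same for every $\zeta$. The rest of the
theorem follows from a classical martingale argument of \citet{Bre60}, which we
give in full. For the companion theorem, we replace the expansion of the
stationary trace over its infinite past by a calculation involving a single
transition. We also give a short proof of the third theorem of \citet{YMS18},
that generalized Bellman operators are contractions. The devices we use have
precedents, which we discuss after each proof.

Section~\ref{sec-2} describes the scheme and proves the ergodicity theorem.
Section~\ref{sec-3} treats generalized Bellman equations.
Appendix~\ref{app}, which the main text does not need, extends the proofs to
unbounded traces. Our conditions and theorems are numbered as in
\citet{YMS18}; no result of that paper is assumed.

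\section{Off-Policy TD Learning and the State-Trace Process} \label{sec-2}

We fix notation in Section~\ref{sec-2.1}, recall the scheme in
Section~\ref{sec-2.2}, and prove its ergodicity in Section~\ref{sec-2.3}.

\subsection{Preliminaries} \label{sec-2.1}

Let $P$ and $P^o$ be the transition matrices induced on a finite set $\cS$ by a
target policy $\pi$ and a behavior policy $\pi^o$. Let $\gamma(s)\in[0,1]$ be
the discount factor at state $s$, and let $\Gamma=\mathrm{diag}(\gamma(s))$.

\begin{cond}[Policies] \label{cond-pol}
{\rm (i)} The matrix $I-P\Gamma$ is invertible.
{\rm (ii)} The matrix $P^o$ is irreducible, and $P_{ss'}=0$ whenever
$P^o_{ss'}=0$.
\end{cond}

Put $\rho(s,s')=P_{ss'}/P^o_{ss'}$ with $0/0=0$, so that
$P^o_{ss'}\rho(s,s')=P_{ss'}$. Along a state sequence $\{S_t\}$, write
$\gamma_t=\gamma(S_t)$ and $\rho_t=\rho(S_t,S_{t+1})$. We abbreviate products
as $\gamma_k^m=\prod_{i=k}^m\gamma_i$, and likewise $\rho_k^m$ and
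$\lambda_k^m$; empty products equal $1$. Expectations are written $\E$ when the
states move according to $P^o$, and $\E^\pi$ when they move according to $P$. A
subscript gives the initial condition or distribution. We write $\I(\cdot)$ for
an indicator and $\one$ for the vector of ones.

Let $w_t=(P\Gamma)^t\one$. Summing over paths gives
\begin{equation} \label{eq-wt}
 w_t(s)=\E^\pi_s\big[\gamma_1^t\big]=\E_s\big[\gamma_1^t\rho_0^{t-1}\big].
\end{equation}
Since $0\le w_t\le\one$, the partial sums
$\sum_{k<t}w_k=(I-P\Gamma)^{-1}(\one-w_t)$ are nondecreasing and bounded. Hence
\begin{equation} \label{eq-w}
 w:=\textstyle\sum_{t\ge0}w_t \ \text{ is finite},\qquad w\ge\one,\qquad
 w_t\to0 .
\end{equation}
A transition $(s,s')$ earns the reward $r(s,s')$. With
$r_\pi(s)=\sum_{s'}P_{ss'}r(s,s')$, the value function of $\pi$ is
$v_\pi(s)=\E^\pi_s[\sum_{t\ge0}\gamma_1^t\,r_\pi(S_t)]$. By
(\ref{eq-wt})--(\ref{eq-w}), a series whose $t$th term is bounded by a constant
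times $\gamma_1^t$ can be rearranged and integrated term by term under
$\E^\pi$. We will do so without further comment.

Besides the convergence theorems of integration, we use the following textbook
facts (see, e.g., \citealp{Dur19}).
\begin{itemize}
\item[(F1)] A finite Markov chain with a single recurrent class has exactly one
invariant distribution.
\item[(F2)] A finite measure on $\R^n$ is determined by its characteristic
function, which is continuous.
\item[(F3)] A tight sequence of probability measures on a closed subset of a
Euclidean space has a subsequence converging weakly to a probability measure.
\item[(F4)] If $\{D_k\}$ are martingale differences with
$\sup_k\E[D_k^2]<\infty$, then $\frac1t\sum_{k=1}^tD_k\to0$ almost surely
(a.s.).
\end{itemize}

\subsection{The Scheme of History-dependent $\lambda$} \label{sec-2.2}

Let $\phi:\cS\to\R^n$ be a feature map and $\cM$ a finite set of memory states.
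Given functions $g:\cM\times\cS\to\cM$ and $\lambda:\cM\times\R^n\to[0,1]$, the
memory states $y_t$ and traces $e_t$ are generated for $t\ge1$ by
\begin{equation} \label{eq-trace}
 y_t=g(y_{t-1},S_t),\qquad \lambda_t=\lambda(y_t,e_{t-1}),\qquad
 e_t=\lambda_t\gamma_t\rho_{t-1}\,e_{t-1}+\phi(S_t).
\end{equation}
The pairs $Z_t=(S_t,y_t)$ form a Markov chain on the finite set
$\cZ=\cS\times\cM$, whose transitions do not involve the traces.

\begin{cond}[Memory states] \label{cond-mem}
Under $\pi^o$, the chain $\{Z_t\}$ has exactly one recurrent class.
\end{cond}

This chain may be periodic and may have transient states. Let $\xi$ be its
invariant distribution, which is unique by (F1).

\begin{cond}[The function $\lambda$] \label{cond-lambda}
There is a norm $\|\cdot\|$ on $\R^n$ such that for every $y\in\cM$:
\begin{itemize}
\item[\rm (i)] $\|\lambda(y,e)\,e-\lambda(y,e')\,e'\|\le\|e-e'\|$ for all
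$e,e'\in\R^n$;
\item[\rm (ii)] there is a constant $C_y$ with
$\|\gamma(s')\rho(s,s')\lambda(y,e)\,e\|\le C_y$ whenever $e\in\R^n$ and
$(s,s')$ is a possible transition that can produce the memory state $y$.
\end{itemize}
\end{cond}

The state-trace process is $X_t=(Z_t,e_t)=(S_t,y_t,e_t)$. Under $\pi^o$ its
transition kernel $Q$ is given by
\begin{equation} \label{eq-Q}
 Qf(s,y,e)=\sum_{s'\in\cS}P^o_{ss'}\,
 f\big(s',\,y',\,\gamma(s')\rho(s,s')\lambda(y',e)\,e+\phi(s')\big),
 \qquad y'=g(y,s').
\end{equation}
By Condition~\ref{cond-lambda}(i), $Qf$ is bounded and continuous whenever $f$
is; that is, the chain is \emph{weak Feller}. By
Condition~\ref{cond-lambda}(ii), from any initial condition,
\begin{equation} \label{eq-bd}
 \|e_t\|\le\max_yC_y+\max_s\|\phi(s)\|\qquad\text{for all } t\ge1.
\end{equation}

For $v:\cS\to\R$, the temporal-difference term is
\[
 \delta_t(v)=\rho_t\big(r(S_t,S_{t+1})+\gamma_{t+1}v(S_{t+1})-v(S_t)\big).
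\]
LSTD solves $\frac1t\sum_{k<t}e_k\,\delta_k(v)=0$ for $v$ in the space
$\cL_\phi$ spanned by the components of $\phi$.

\subsection{Ergodicity Result} \label{sec-2.3}

Let $\bP_x$ be the law of $\{X_t\}$ under $\pi^o$ with $X_0=x$. The
\emph{occupation probability measures} are
$\mu_{x,t}(A)=\frac1t\sum_{k<t}\I(X_k\in A)$. Because $\delta_t(v)$ involves
the next state, the theorem also covers the chain $\{(X_t,S_{t+1})\}$.

\begin{thm} \label{thm-erg}
Under Conditions~\ref{cond-pol}--\ref{cond-lambda}, the chain $\{X_t\}$ is weak
Feller and has exactly one invariant probability measure $\zeta$. For every
$x\in\cZ\times\R^n$, $\bP_x$-a.s., $\mu_{x,t}\to\zeta$ weakly. The same
statements hold for $\{(X_t,S_{t+1})\}$, with the invariant probability measure
$\zeta_1(dx,s')=\zeta(dx)\,P^o_{ss'}$, where $x=(s,y,e)$.
\end{thm}

Before the proof, we record the consequence for LSTD. The vector
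$e_k\delta_k(v)$ is affine in $v$. Its coefficients are continuous functions of
$(X_k,S_{k+1})$, which stays in a compact set by (\ref{eq-bd}). So the theorem
gives:

\begin{cor} \label{cor-lstd}
Under Conditions~\ref{cond-pol}--\ref{cond-lambda}, from every initial
condition, the coefficients of the affine map
$v\mapsto\frac1t\sum_{k<t}e_k\,\delta_k(v)$ converge a.s.\ to those of
$v\mapsto\E_\zeta[e_0\,\delta_0(v)]$.
\end{cor}

\begin{proof}[Proof of Theorem~\ref{thm-erg}]
The weak Feller property was noted after (\ref{eq-Q}). Let $\cD$ be the
countable set of functions $\I(z=z')\cos(q^\top e)$ and
$\I(z=z')\sin(q^\top e)$ of $(z,e)$, with $z'\in\cZ$ and $q\in\mathbb{Q}^n$.
They are bounded and Lipschitz in $e$, and by (F2) their integrals determine a
probability measure on $\cZ\times\R^n$.

\smallskip\noindent
\emph{Step 1: Uniqueness.}
Run (\ref{eq-trace}) twice along the same path $\{Z_t\}$ from $z=(s,y)$, with
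initial traces $e_0=e$ and $\hat e_0=0$. By Condition~\ref{cond-lambda}(i),
$\|e_t-\hat e_t\|\le\gamma_t\rho_{t-1}\|e_{t-1}-\hat e_{t-1}\|$, and so
$\|e_t-\hat e_t\|\le\gamma_1^t\rho_0^{t-1}\|e\|$. If $f\in\cD$ has Lipschitz
constant $L$, then (\ref{eq-wt})--(\ref{eq-w}) give
\begin{equation} \label{eq-forget}
 \big|Q^tf(z,e)-Q^tf(z,0)\big|\le L\,\|e\|\,w_t(s)\to0 .
\end{equation}
Let $\zeta$ be any invariant probability measure. Its marginal on $\cZ$ is
invariant for $\{Z_t\}$, so it equals $\xi$. By invariance, (\ref{eq-forget})
and bounded convergence,
\begin{equation} \label{eq-unique}
 \int f\,d\zeta=\lim_{t\to\infty}\int Q^tf(z,e)\,\zeta\big(d(z,e)\big)
 =\lim_{t\to\infty}\sum_{z\in\cZ}\xi(z)\,Q^tf(z,0),\qquad f\in\cD .
\end{equation}
The last expression does not involve $\zeta$. Hence there is at most one
invariant probability measure.

\smallskip\noindent
\emph{Step 2: Existence and convergence.}
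Fix any $x$. For $f\in\cD$,
\begin{equation} \label{eq-mart}
 \int(f-Qf)\,d\mu_{x,t}
 =\frac1t\sum_{k=1}^{t}\big(f(X_k)-Qf(X_{k-1})\big)+\frac{f(X_0)-f(X_t)}{t}.
\end{equation}
The summands are bounded martingale differences. By (F4), outside a single
$\bP_x$-null set, (\ref{eq-mart}) tends to $0$ for all $f\in\cD$. Fix a sample
path outside this set. The sequence $\{\mu_{x,t}\}$ is tight by (\ref{eq-bd}),
so by (F3) every subsequence has a further subsequence with a weak limit $\mu$.
As $f-Qf$ is bounded and continuous, $\int f\,d\mu=\int Qf\,d\mu$ for all
$f\in\cD$, which means that $\mu$ is invariant. Thus an invariant probability
measure $\zeta$ exists. By Step~1 all these limits $\mu$ equal $\zeta$, so
$\mu_{x,t}\to\zeta$ weakly.

\smallskip\noindent
\emph{Step 3: The chain $\{(X_t,S_{t+1})\}$.}
This chain is weak Feller, because $X_{t+1}$ is a continuous function of
$(X_t,S_{t+1})$ and $S_{t+2}$ is drawn from $P^o$. If it starts from an
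invariant probability measure $\eta$, then $\{X_t\}_{t\ge1}$ is a stationary
chain with kernel $Q$. So $X_1$ has law $\zeta$, and $\eta$, being the law of
$(X_1,S_2)$, equals $\zeta_1$. Step~2 used only uniqueness, the weak Feller
property and (\ref{eq-bd}), so it applies with $\cZ\times\cS$ in place of
$\cZ$.
\end{proof}

\begin{rem}[About the proof] \label{rem-erg}
The bound on $\|e_t-\hat e_t\|$ in Step~1 also occurs in \citet[proof of
Lemma~2.1]{YMS18}. There it is strengthened to almost sure convergence, so that
sample averages can be transferred from one initial condition to another. We
use it only in expectation, through (\ref{eq-unique}). Step~2 is the argument
of \citet{Bre60}; see also \citet[Prop.~4.2]{Meyn89}. It treats all initial
conditions alike. There is therefore no exceptional set of initial conditions
to remove, and no separate case for transient states.
\end{rem}

\begin{rem}[Comparison with other approaches] \label{rem-other}
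Driving two copies of a recursion by the same noise is a standard device for
random maps that contract on average \citep{DF99}. That theory includes maps
driven by stationary sequences \citep{Elt90} and by regenerative sequences
\citep{SS98}, and it suggests another route to Theorem~\ref{thm-erg}. One would
construct a stationary trace as an almost sure limit of backward iterates,
apply the pointwise ergodic theorem, and then pass to arbitrary initial
conditions by a pathwise comparison. None of these three steps is needed above.
For on-policy TD with constant $\lambda$, \citet{MPWB21} prove a Wasserstein
contraction of the state-trace chain under a mixing assumption, by coupling the
states as well as the traces. This gives a rate, which we do not seek. Under
Condition~\ref{cond-mem}, however, two copies of $\{Z_t\}$ may never meet. In
(\ref{eq-unique}) we never compare different values of $z$.
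\end{rem}

\section{Generalized Bellman Equations} \label{sec-3}

We now identify the limiting equation $\E_\zeta[e_0\,\delta_0(v)]=0$ of
Corollary~\ref{cor-lstd}. We first treat the Bellman operators of general
randomized stopping times, and then the operator that belongs to the scheme
(\ref{eq-trace}).

\subsection{Bellman Operators of Randomized Stopping Times} \label{sec-3.1}

Let $\{S_t\}$ be a Markov chain with transition matrix $P$ relative to a
filtration $\{\cF_t\}$, which may carry additional randomness. A
\emph{randomized stopping time} is a stopping time $\tau\le\infty$ of such a
filtration. Its \emph{generalized Bellman operator} is
\begin{equation} \label{eq-Ttau}
 (Tv)(s)=\E^\pi_s\Big[\sum_{t<\tau}\gamma_1^t\,r_\pi(S_t)\Big]+(\tilde Pv)(s),
 \qquad
 (\tilde Pv)(s)=\E^\pi_s\big[\I(\tau<\infty)\,\gamma_1^\tau\,v(S_\tau)\big].
\end{equation}

\begin{thm} \label{thm-contr}
Assume Condition~\ref{cond-pol}(i), and suppose that
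$p(s):=\bP^\pi(\tau\ge1\mid S_0=s)>0$ for every $s$. Then $T$ is a contraction
in the weighted sup-norm $\max_s|v(s)|/w(s)$, and its unique fixed point is
$v_\pi$.
\end{thm}

\begin{proof}
Since $\{\tau=k\}\in\cF_k$, the Markov property at time $k$ gives
\[
 \E^\pi_s\Big[\I(\tau=k)\sum_{t\ge k}\gamma_1^t\,r_\pi(S_t)\Big]
 =\E^\pi_s\big[\I(\tau=k)\,\gamma_1^k\,v_\pi(S_k)\big].
\]
Summing over $k$ shows that $Tv_\pi=v_\pi$. This holds for any rewards. For
$r_\pi=\one$ the value function is $w$, so
\[
 w(s)=\E^\pi_s\Big[\sum_{t<\tau}\gamma_1^t\Big]+(\tilde Pw)(s)
 \ge p(s)+(\tilde Pw)(s).
\]
Thus $\tilde Pw\le\kappa w$ with $\kappa=\max_s\{1-p(s)/w(s)\}<1$. As
$\tilde P$ is a nonnegative matrix, $T$ is a contraction with modulus $\kappa$
in the stated norm, and so it has no other fixed point.
\end{proof}

\begin{rem}[About the weights]
Contractions generated by stopping times were studied in weighted sup-norms by
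\citet{vN76}, and expected lifetimes are a standard choice of weights
\citep[Prop.~2.2]{BT96}. \citet[Appendix~A]{YMS18} first prove by contradiction
that $\tilde P$ is transient, and then obtain weights from $\tilde P$. Taking
the weights from $P\Gamma$ avoids that step and gives one norm for all $\tau$.
\end{rem}

\subsection{Bellman Equation for History-dependent $\lambda$} \label{sec-3.2}

Draw $X_0$ from $\zeta$, let the states move according to $P$, and generate
$y_t,\lambda_t,e_t$ by (\ref{eq-trace}). Let $\tau$ be the first $t\ge1$ with
$U_t>\lambda_t$, where the $U_t$ are uniform on $[0,1]$ and independent of each
other and of $\{X_t\}$. This is a randomized stopping time with $\tau\ge1$, so
Theorem~\ref{thm-contr} applies to it. Given $\{X_t\}$, the event $\{\tau>t\}$
has probability $\lambda_1^t$, and (\ref{eq-Ttau}) becomes
\begin{equation} \label{eq-T}
 (Tv)(s)=\E^\pi_\zeta\Big[\sum_{t\ge0}\lambda_1^t\gamma_1^t\,r_\pi(S_t)
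 +\sum_{t\ge1}\big(\lambda_1^{t-1}-\lambda_1^t\big)\gamma_1^t\,v(S_t)
 \,\Big|\,S_0=s\Big].
\end{equation}
The conditioning is well defined: the marginal $\zeta_\cS$ of $\zeta$ on $\cS$
is invariant for the irreducible matrix $P^o$, so it is positive.

\begin{thm} \label{thm-bell}
Under Conditions~\ref{cond-pol}--\ref{cond-lambda}, with $T$ given by
(\ref{eq-T}), for every $v:\cS\to\R$,
\begin{equation} \label{eq-main}
 \E_\zeta\big[e_0\,\delta_0(v)\big]
 =\sum_{s\in\cS}\zeta_\cS(s)\,\phi(s)\,(Tv-v)(s).
\end{equation}
In particular, $\E_\zeta[e_0\,\delta_0(v)]=0$ if and only if $Tv-v$ is
orthogonal to $\cL_\phi$ in the $\zeta_\cS$-weighted inner product.
\end{thm}

\begin{proof}
Let $d=r_\pi+P\Gamma v-v$, and for $x=(s,y,e)$ define
\[
 u(x)=\E^\pi_x\Big[\sum_{t\ge0}\lambda_1^t\gamma_1^t\,d(S_t)\Big].
\]
This function is bounded, by (\ref{eq-w}). Subtracting $v(S_0)$ from the
integrand in (\ref{eq-T}) and regrouping gives
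$\sum_{t\ge0}\lambda_1^t\gamma_1^t
\big(r_\pi(S_t)+\gamma_{t+1}v(S_{t+1})-v(S_t)\big)$. Conditioning the $t$th
term on $X_0,\ldots,X_t$, we obtain
\begin{equation} \label{eq-Tu}
 (Tv-v)(s)=\E_\zeta\big[u(X_0)\mid S_0=s\big].
\end{equation}
By the Markov property at time $1$ and the relation
$P_{ss'}=P^o_{ss'}\rho(s,s')$,
\[
 u(x)=d(s)+\E^\pi_x\big[\lambda_1\gamma_1\,u(X_1)\big]
 =\E_x\big[\delta_0(v)+\lambda_1\gamma_1\rho_0\,u(X_1)\big].
\]
Multiply this by the initial trace $e_0=e$, substitute
$\lambda_1\gamma_1\rho_0\,e_0=e_1-\phi(S_1)$ from (\ref{eq-trace}), and
integrate over $x$ with respect to $\zeta$:
\[
 \E_\zeta\big[e_0\,u(X_0)\big]
 =\E_\zeta\big[e_0\,\delta_0(v)\big]+\E_\zeta\big[e_1\,u(X_1)\big]
 -\E_\zeta\big[\phi(S_1)\,u(X_1)\big].
\]
Here $X_0$ and $X_1$ have the same law, and all terms are finite by
(\ref{eq-bd}). So the left-hand side cancels the middle term on the right,
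leaving $\E_\zeta[e_0\,\delta_0(v)]=\E_\zeta[\phi(S_0)\,u(X_0)]$. By
(\ref{eq-Tu}), this is (\ref{eq-main}).
\end{proof}

\begin{rem}[About the proof]
The identity (\ref{eq-main}) is an equivalence between the backward and forward
views of TD. \citet{Maei11} and \citet{DWS12} derive such equivalences for
$\lambda$ that does not depend on the trace. They assume stationarity,
repeatedly unroll a recursion like the one for $u$, and shift time indices.
\citet{YMS18} extend the stationary process to negative times, prove a series
representation of $e_0$, and shift the series term by term. Multiplying the
recursion by the trace, instead of the feature vector, lets a single shift do
this work, and no formula for the stationary trace is required.
\end{rem}

\section{Conclusion}

We have proved the three theorems of \citet{YMS18} under their original
conditions. Ergodicity rests on the formula (\ref{eq-unique}) for the invariant
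measure, the contraction property on the Bellman equation for unit rewards, and
the projected Bellman equation on the stationarity of $e_t\,u(X_t)$. In none of
these arguments is the trace recursion solved, which is why its nonlinearity
causes no extra work.

\appendix
\section{Unbounded Traces} \label{app}

\citet[Remark 2.2]{YMS18} point out that their ergodicity theorem remains true
without Condition~\ref{cond-lambda}(ii). Our proofs extend to this case, which
includes every constant $\lambda\in[0,1]$.

\begin{prop}
Theorems~\ref{thm-erg} and~\ref{thm-bell} hold without
Condition~\ref{cond-lambda}(ii).
\end{prop}

\begin{proof}
The two proofs used (\ref{eq-bd}) only for the almost sure tightness of the
occupation measures and for $\E_\zeta\|e_0\|<\infty$. We verify both directly.

Let $W(s,y,e)=w(s)\|e\|$, $\beta=1-1/\max_sw(s)\in[0,1)$ and
$b=\max_sw(s)\|\phi(s)\|$. Since $P\Gamma w=w-\one\le\beta w$ and
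$\lambda\le1$, (\ref{eq-Q}) gives $QW\le\beta W+b$. Therefore
\[
 \sup_t\E_x[W(X_t)]\le K_x:=W(x)+b/(1-\beta).
\]
Put $V=\sqrt W$. By Jensen's inequality, $QV\le\sqrt\beta\,V+\sqrt b$. For
$f=V$, the martingale differences in (\ref{eq-mart}) have second moments at
most $K_x$. As $V(X_t)\ge0$, (F4) yields
$\limsup_t\int(V-QV)\,d\mu_{x,t}\le0$, and hence
\[
 \limsup_{t\to\infty}\int V\,d\mu_{x,t}\le\frac{\sqrt b}{1-\sqrt\beta},
 \qquad \bP_x\text{-a.s.}
\]
Since $V\ge\|e\|^{1/2}$, the sequence $\{\mu_{x,t}\}$ is a.s.\ tight. The same
follows for $\{(X_t,S_{t+1})\}$, whose first component has kernel $Q$ from time
$1$ on and whose second takes finitely many values. This proves
Theorem~\ref{thm-erg}. By that theorem and bounded convergence, for every $m>0$,
\[
 \int\min\{W,m\}\,d\zeta
 =\lim_{t\to\infty}\E_x\Big[\int\min\{W,m\}\,d\mu_{x,t}\Big]\le K_x .
\]
Letting $m\to\infty$ gives $\E_\zeta\|e_0\|\le\int W\,d\zeta<\infty$.
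\end{proof}

\end{document}
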